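# Strongly Convergent Linear Schemes for Quasi-Nonexpansive Mappings Are Anchored: Two Inertial Terms Suffice and One Does Not

Claude

*Autonomous unpublished manuscript*

We study fixed point iterations with prescribed real coefficients, of any sign and with unlimited memory, in an infinite-dimensional Hilbert space. Suppose that such an iteration, including all points at which it evaluates $T$, converges strongly to a fixed point for every continuous quasi-nonexpansive $T$ with $I-T$ demiclosed at zero. We prove that it has a hidden anchor: uniformly over all problems, its limit is approximated by the projection onto the fixed point set of a point computed in the first $N$ steps. Moreover, its errors are not summable, even for a sufficiently underrelaxed projection onto a half-space. We then consider the inertial Mann method with prescribed bounded inertial parameters and positive relaxation. With one inertial term it never converges strongly on this whole class. With two inertial terms it does for explicit parameters, without any hybrid projection step, and its residual is $O(1/n)$ for nonexpansive mappings. The results are applied to the split feasibility problem.

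## 1. Introduction

Throughout, $Y$ is an infinite-dimensional real Hilbert space. A mapping $T:Y\to Y$ with fixed point set $F(T)\neq\emptyset$ is *quasi-nonexpansive* if
$$\|Tx-p\|\le\|x-p\|,\qquad x\in Y,\ p\in F(T).$$
Let $\mathcal Q$ be the class of continuous quasi-nonexpansive mappings for which $I-T$ is demiclosed at zero, that is, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$. For $T\in\mathcal Q$, the set $\Omega=F(T)$ is closed and convex. The class contains every nonexpansive mapping with a fixed point [1]. In particular, it covers solvable inclusions
$$0\in A\kappa+B\kappa,\tag{1}$$
with $A$ $\mu$-inverse strongly monotone and $B$ maximal monotone, through $T=(I+\tau B)^{-1}(I-\tau A)$, $0<\tau\le2\mu$.

The classical methods descend from Mann's averaging process [2] and converge weakly. Counterexamples to their strong convergence have been found one method at a time [3–7].

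In 1967, Halpern [8] introduced the iteration
$$x_{k+1}=\lambda_ku+(1-\lambda_k)Sx_k\tag{2}$$
with an *anchor* $u$, and showed that $\lambda_k\to0$ and $\sum\lambda_k=\infty$ are necessary for its convergence to $P_{F(S)}u$ for all nonexpansive $S$. Strong convergence theorems are given in [8, 9] and, for relaxed quasi-nonexpansive mappings, in [10]. For nonexpansive $S$, the residual can be made $O(1/k)$ [11], which is the optimal order [12].

Inertial terms were added to the proximal method by Alvarez and Attouch [13]. Dong et al. [14] used two of them:
$$\begin{cases}\omega_n=\kappa_n+\alpha_n(\kappa_n-\kappa_{n-1}),\\ \upsilon_n=\kappa_n+\beta_n(\kappa_n-\kappa_{n-1}),\\ \kappa_{n+1}=(1-\gamma_n)\omega_n+\gamma_nT\upsilon_n,\qquad n\ge1.\end{cases}\tag{3}$$
Weak convergence for general affine combinations of past iterates is studied in [15]. It was recently shown that the inertial proximal gradient method can fail to converge strongly for arbitrary nonnegative inertial parameters [16].

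Hammad, ur Rehman, and Gaba [17] obtained strong convergence to $P_\Omega\kappa_1$ for problem (1) by following each step of (3) with a shrinking projection, or with a CQ projection in the style of [18]. They only require $\{\alpha_n\}$ and $\{\beta_n\}$ to be bounded and $\inf\gamma_n>0$. Their aim was to combine strong convergence with speed, and it raises three questions. Is the added projection necessary? Does the second inertial term accomplish anything that the first cannot? What must a strongly convergent method without such projections look like, and how fast can it be?

We answer these questions for prescribed parameters and the class $\mathcal Q$.

1. Every linear scheme that converges strongly on $\mathcal Q$ selects, in the limit, the projection of an anchor determined by its early steps (Theorem 10). The nearest point is the only selection rule that depends on the initial point and $\Omega$ alone (Corollary 11).
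2. Every such scheme has nonsummable errors on all sufficiently underrelaxed problems whose solution set has interior and does not contain the initial point (Theorem 12). This extends Halpern's condition $\sum\lambda_k=\infty$ to all these schemes.
3. Scheme (3) itself converges strongly on $\mathcal Q$ for explicit parameters that satisfy the hypotheses of [17] (Theorem 14). This is impossible for bounded $\alpha_n=\beta_n$ and $\gamma_n\in(0,1]$ (Theorem 15).

The necessary conditions assume convergence on all of $\mathcal Q$. The counterexamples behind them need not be nonexpansive, unlike those in [3–7, 16]. In exchange, they apply to every coefficient matrix.

The slowly turning spiral in Theorem 10 is an idea from [3, 5]. The matrix description of iterations is standard [2, 21]. Momentum forms of (2) with an additional correction term are known [19, 20]; Theorem 14 realizes (2) within (3), which has no such term.

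## 2. Preliminaries

**Definition 1.** A *linear scheme* is a real matrix $(h_{nj})_{n,j\ge0}$ with $h_{nj}=0$ for $j\ge n$. Given $T$ and $x_0$, it generates
$$x_n=x_0-\sum_jh_{nj}r_j,\tag{4}$$
where $r_j=x_j-Tx_j$. It is *strongly convergent* (SC) if $\{x_n\}$ converges strongly to a point of $F(T)$ for all $T\in\mathcal Q$ and $x_0\in Y$.

Any method that forms prescribed affine combinations of earlier points and their images has this form, once all points at which it evaluates $T$ are listed among the $x_n$. Examples are the Mann, Ishikawa, and multistep inertial methods, and (2) with $u=x_0$.

*Remark 2.* If row $n$ equals an earlier row $m$, then $r_n=r_m$ for every $T$. We may then add column $n$ to column $m$ and delete the index $n$. Doing this for $n=1,2,\dots$ gives a *reduced* scheme, whose rows are distinct.

In an SC scheme each $x_m$ is repeated in this way only finitely often. Otherwise $x_m\in F(T)$ for every $T\in\mathcal Q$, which fails for $T=(1-s)I$ with $x_0\ne0$ and $s>0$ small. The reduced scheme is therefore infinite and SC, and nothing is lost by considering reduced schemes.

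Put $u_{-1}=x_0$ and $u_j=x_j-r_j$. This invertible triangular substitution turns (4) into
$$x_n=\sum_{j=-1}^{n-1}\pi_{nj}u_j,\qquad \sum_j\pi_{nj}=1.\tag{5}$$
For a reduced scheme, the rows of $(\pi_{nj})$ are distinct.

**Definition 3.** Let $\Omega$ be a nonempty subset of a real Hilbert space. A *run for $\Omega$* is a sequence $(x_n,r_n)$ that satisfies (4) and
$$\sigma_n(p):=\|x_n-p\|^2-\|x_n-r_n-p\|^2=2\langle r_n,x_n-p\rangle-\|r_n\|^2\ge0$$
for all $n$ and all $p\in\Omega$. The residuals of a run need not come from a mapping.

**Lemma 4** (Schur [22]). *Let $v^n\in\ell^1$. If $\sum_jv^n_js_j$ converges as $n\to\infty$ for every bounded real sequence $(s_j)$, then $\{v^n\}$ converges in the norm of $\ell^1$.*

**Lemma 5** (see [10, 11]). *Let $T\in\mathcal Q$, $S=(I+T)/2$, $\lambda_k\in(0,1)$, $\lambda_k\to0$, and $\sum\lambda_k=\infty$.*

*(i) The sequence (2) converges strongly to $p=P_\Omega u$.*

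*(ii) If $T$ is nonexpansive, $u=x_0$, and $\lambda_k=1/(k+2)$, then $\|x_k-Sx_k\|\le2\|x_0-p\|/(k+1)$.*

*Proof.* Part (ii) is Lieder's theorem [11]. We recall the proof of (i). By induction, $\|x_k-p\|\le\max\{\|x_0-p\|,\|u-p\|\}$. Since $\|Sx-p\|^2\le\|x-p\|^2-\frac14\|x-Tx\|^2$, we have
$$\|x_{k+1}-p\|^2\le(1-\lambda_k)\|x_k-p\|^2+\lambda_kE_k,$$
where
$$E_k=2\langle u-p,x_{k+1}-p\rangle-\frac{1-\lambda_k}{4\lambda_k}\|x_k-Tx_k\|^2.$$
Along any subsequence with $E_k\ge0$, we have $x_k-Tx_k\to0$ and $x_{k+1}-x_k\to0$, so the weak cluster points of $x_{k+1}$ lie in $\Omega$. Hence $\limsup E_k\le0$, and $\sum\lambda_k=\infty$ gives $x_k\to p$. ∎

## 3. Strong Convergence Results

Up to and including Theorem 12, we fix a reduced SC scheme. We first show that suitable runs can be realized by mappings in $\mathcal Q$.

**Lemma 6.** *For every $N\ge-1$, $\pi_{nN}\to0$ as $n\to\infty$.*

*Proof.* For $N=-1$, take $T=0$. Let $N\ge0$ and assume the claim for all smaller indices. Choose orthonormal vectors $e_{-1},e_0,\dots$ in $Y$ and define recursively
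$$y_n=\sum_{j<n}\pi_{nj}\eta_je_j,\qquad\eta_{-1}=1,\quad\eta_j=\|y_j\|/2.$$
By (5), the $y_n$ are nonzero and distinct. Let $P$ be the projection onto $\operatorname{span}\{e_{-1},\dots,e_{N-1}\}$. Then $Py_j=y_j$ for $j\le N$, and $Py_n\to0$. Put $m=\min_{0\le j\le N}\|y_j\|$, and choose $M\ge N$ with $\|Py_n\|<m/2$ for $n>M$.

For $0\le j\le M$, take continuous functions $\psi_j:Y\to[0,1]$ with disjoint supports, such that $\psi_j(y_j)=1$ and $\psi_j$ is supported within distance $\|y_j\|/4$ of $y_j$. Set
$$Tx=\sum_{j=0}^M\psi_j(x)\eta_je_j.$$
Then $\|Tx\|\le\frac23\|x\|$, so $T\in\mathcal Q$ and $F(T)=\{0\}$.

Starting at $x_0=e_{-1}$, we get $x_n=y_n$ for $n\le M$. For $n>M$, induction shows that $x_n$ and $y_n$ have the same components along $e_{-1},\dots,e_N$. Indeed, this gives $\|Px_n\|<m/2$, so $x_n$ lies outside the supports of $\psi_0,\dots,\psi_N$, and $Tx_n$ is orthogonal to $e_{-1},\dots,e_N$. Therefore $\pi_{nN}\eta_N=\langle x_n,e_N\rangle\to0$. ∎

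**Lemma 7.** *Let $\Omega$ be a nonempty bounded closed convex subset of a separable Hilbert space $E$. If all weak cluster points of $\{x_n\}$ in a run for $\Omega$ lie in $\Omega$, then $\{x_n\}$ converges strongly.*

*Proof.* In $\ell^2$, define $w_n=\sum_{j<n}\pi_{nj}\eta_je_j$, where now $\eta_{-1}=1$ and, for $j\ge0$,
$$0<\eta_j\le\|w_j\|/2,\qquad \eta_j\sup_n|\pi_{nj}|\le2^{-j}.$$
The $w_n$ are distinct and nonzero, and $w_n\to0$ by Lemma 6. Regard $E\oplus\ell^2$ as a subspace of $Y$, and put
$$\xi_n=(x_n,w_n),\qquad\xi_n^+=(x_n-r_n,\eta_ne_n),\qquad\Omega'=\Omega\times\{0\}.$$
For $p\in\Omega'$, we have $\|\xi_n^+-p\|^2\le\|\xi_n-p\|^2-\frac34\|w_n\|^2$. As $\Omega'$ is bounded, there are disjoint closed balls $B_n\subset Y$ centered at $\xi_n$, of positive radius at most $\|w_n\|/4$, such that
$$\|\xi_n^+-p\|\le\|\xi-p\|,\qquad \xi\in B_n,\ p\in\Omega'.$$
Take continuous $\psi_n:Y\to[0,1]$ supported in $B_n$ with $\psi_n(\xi_n)=1$, and define
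$$T\xi=P_{\Omega'}\xi+\sum_n\psi_n(\xi)(\xi_n^+-P_{\Omega'}\xi).$$

By convexity, $\|T\xi-p\|\le\|\xi-p\|$ for $p\in\Omega'$. In particular, $T$ is continuous at the points of $\Omega'$. It is continuous elsewhere because the balls accumulate only at points of $\Omega'$. The $\ell^2$ component shows that
$$\|\xi-T\xi\|\ge\|w_n\|/4,\qquad\xi\in B_n.\tag{6}$$
Thus $F(T)=\Omega'$.

Suppose that $\zeta_k\rightharpoonup\zeta$ and $\zeta_k-T\zeta_k\to0$. By (6), each ball contains $\zeta_k$ for only finitely many $k$. Along a subsequence, either $\zeta_k$ avoids all the balls, so that $\operatorname{dist}(\zeta_k,\Omega')\to0$, or $\zeta_k\in B_{n_k}$ with $n_k\to\infty$, so that $\xi_{n_k}\rightharpoonup\zeta$. In both cases $\zeta\in\Omega'$.

Hence $T\in\mathcal Q$. By (5), the scheme applied to $T$ and $\xi_0$ generates $\{\xi_n\}$, which therefore converges strongly. ∎

Define
$$\mathcal G=\Big\{(g_j):0\le g_j\le1\text{ for all }j,\quad\sum_j|h_{nj}|g_j\le1\text{ for all }n\Big\}.$$

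**Lemma 8.** *There is $K\ge1$ such that every run for $\{p\}$ satisfies*
$$\|x_n-p\|\le K\|x_0-p\|,\tag{7}$$
$$(\sigma_j(p))_j\in3K^2\|x_0-p\|^2\,\mathcal G.\tag{8}$$
*Moreover, $|h_{nj}|\le2K$ for all $n,j$.*

*Proof.* We may take $p=0$. Since $\|r_j\|\le2\|x_j\|$, there are constants $C_n$ with $\|x_n\|\le C_n\|x_0\|$ for all runs. We may therefore assume $\|x_0\|=1$.

If (7) fails for every $K$, then for each $k$ there is a run with $\|x_{n_k}\|\ge4^k$. Continue it with $u_j=0$ for $j\ge n_k$. It then lies in a finite-dimensional space and tends to zero by Lemma 6. The orthogonal direct sum of these runs, with weights $2^{-k}$, is an unbounded run for $\{0\}$ with no nonzero weak cluster point. This contradicts Lemma 7.

Applying (7) to the real run with $x_0=r_j=1$ and all other residuals zero gives $|1-h_{nj}|\le K$.

For (8), write $\sigma_j=\sigma_j(0)$, so that $\sigma_j\le K^2$. Fix $n$, and let
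$$M=\max_{i\le n}\sum_j|h_{ij}|\sigma_j$$
be attained at $i=m$. We may suppose $M\ge K^2$. Append to the run a real coordinate $b_i$ with $b_0=0$ and residuals $t\operatorname{sgn}(h_{mj})\sigma_j$, where $t^2=1/(3M)$. These residuals vanish for $j\ge m$, and $|b_j|\le tM$ for $j\le m$. The new value of $\sigma_j$ is at least
$$\sigma_j(1-2t^2M-t^2\sigma_j)\ge0.$$
The enlarged sequence is thus a run for $\{0\}$. By (7), $K^2\ge b_m^2=t^2M^2=M/3$. ∎

**Lemma 9.** *The limits $h_j=\lim_nh_{nj}$ exist. If a run for $\{p\}$ satisfies $x_n\to p$, then*
$$\sum_j|h_{nj}-h_j|\sigma_j(p)\to0.\tag{9}$$

*Proof.* Consider such a run, normalized by $p=0$ and $\|x_0\|=1$. It lies in a separable space. Let $|s_j|\le1$ and $t=1/(5K^2)$. Append a real coordinate with $b_0=0$ and residuals $ts_j\sigma_j$. By (8), $|b_n|\le1$. At any point $(0,c)$ with $|c|\le1$, the new value of $\sigma_j$ is at least
$$\sigma_j(1-4t-t^2K^2)\ge0.$$
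We obtain a run for $\{0\}\times[-1,1]$ whose weak cluster points lie in this set. By Lemma 7, $b_n=-t\sum_jh_{nj}s_j\sigma_j$ converges. By Lemma 4, $(h_{nj}\sigma_j)_j$ converges in $\ell^1$.

For a given $j$, apply this to the real run with $x_0=1$, $r_i=0$ for $i<j$, and $u_i=0$ for $i\ge j$. It tends to zero by Lemma 6 and has $\sigma_j=1$. Hence $h_j$ exists, and (9) follows. ∎

Define the *$N$th anchor* $z_N$ and the numbers $\varepsilon_N$ by
$$z_N=x_0-\sum_{j<N}h_jr_j,\qquad\varepsilon_N=\sup_{g\in\mathcal G}\sum_{j\ge N}|h_j|g_j.$$
The anchor uses only the first $N$ evaluations of $T$. The numbers $\varepsilon_N$ depend only on the scheme, are nonincreasing, and are at most $1$ by Fatou's lemma.

**Theorem 10.** *For every reduced SC scheme, $\varepsilon_N\to0$. For all $T\in\mathcal Q$, $x_0\in Y$, and $N\ge0$, the limit $\Theta$ of the scheme satisfies*
$$\|\Theta-P_\Omega z_N\|\le4K^2\sqrt{\varepsilon_N}\,\operatorname{dist}(x_0,\Omega).\tag{10}$$

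*Proof.* We proceed in four steps.

*Step (i). If $\varepsilon_N\not\to0$, the limit of a run can be steered.* Suppose that $\varepsilon_N>2c>0$ for all $N$. Truncate a suitable element of $\mathcal G$, keep the indices at which $h_j$ has one sign, and scale down. This gives a finitely supported $g\in\mathcal G$ that vanishes below $N$ and satisfies $\sum h_jg_j=\pm c$. One sign is available for infinitely many $N$, hence for all $N$. Fix that sign and put $\nu=\pm c/4$.

Consider a run for $\{0\}$ with finitely many nonzero residuals. It converges to $a=x_0-\sum h_jr_j$. Let $v$ be a unit vector with $\delta=\langle a,v\rangle/4>0$. Choose $N$ beyond the last nonzero residual, so large that $\|x_n-a\|\le\delta$ for $n\ge N$. With $g$ as above, set $r_j=\delta g_jv$ for $j\ge N$.

Earlier points are unchanged, and later points move by at most $\delta$. Thus
$$\|x_n-a\|\le2\delta,\qquad n\ge N.\tag{11}$$
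In particular, $\langle x_j,v\rangle\ge2\delta$ for $j\ge N$, so the new sequence is a run for $\{0\}$. We call it an *extension*. Its limit is
$$a'=a-\nu\langle a,v\rangle v.$$

*Step (ii). $\varepsilon_N\to0$.* Suppose otherwise, and start in $\ell^2$ from the run with $x_0=e_1$ and zero residuals. If $\nu<0$, an extension with $v=a/\|a\|$ multiplies the limit by $1+c/4$. Repeating it contradicts (7).

Let $\nu>0$. For orthonormal $e,e'$, take $a=\rho e$ and $v=e\sin\varphi-e'\cos\varphi$, with $\rho>0$ and $\varphi>0$ small. Then
$$a'=\rho\big((1-\nu\sin^2\varphi)e+\nu\sin\varphi\cos\varphi\,e'\big).$$
The limit turns toward $e'$ through an angle that is continuous in $\varphi$ and asymptotic to $\nu\varphi$. Also, $\rho\cos\varphi\le\|a'\|\le\rho$. For large $m$, choose $\varphi_m=O(1/m)$ so that the angle is $\pi/(2m)$. Then $m$ extensions carry $\rho_ke_k$ to $\rho_{k+1}e_{k+1}$, with
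$$1\ge\rho_{k+1}/\rho_k\ge(\cos\varphi_m)^m.$$
The last quantity tends to $1$ as $m\to\infty$. At the $k$th quarter turn, take $m$ so large that it is at least $1-2^{-k}$ and that $\varphi_m\le1/k$. Then $\rho_k\downarrow\rho_\infty>0$.

The starting indices of the extensions increase to infinity, so together they define one run for $\{0\}$. By (11), each late $x_n$ lies within $1/k$ of a vector of $\operatorname{span}\{e_k,e_{k+1}\}$ with norm in $[\rho_\infty,1]$, where $k\to\infty$ with $n$. Thus $x_n\rightharpoonup0$ and $\liminf\|x_n\|>0$. This contradicts Lemma 7.

*Step (iii). If $g\in\mathcal G$, $g_j\to0$, and $\ell=\lim_n\sum_j(h_{nj}-h_j)g_j$ exists, then $\ell\ge0$.* Suppose that $\ell=-2c<0$. For all large $N$,
$$\lim_n\sum_{j\ge N}h_{nj}g_j=\ell+\sum_{j\ge N}h_jg_j\le-c.$$
Take any real run for $\{0\}$ with $r_j\ge0$, $r_j\to0$, and $x_n\to R>0$. Choose $N$ so large that also $x_j\ge3R/4$ and $r_j+Rg_j/2\le R/4$ for $j\ge N$. Add $Rg_j/2$ to $r_j$ for $j\ge N$.

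The points move by at most $R/2$, so the new sequence satisfies $0\le r_j\le R/4\le x_j$ for $j\ge N$. It is a run of the same kind, with limit at least $R(1+c/2)$. Starting from the constant run $x_n=1$ and repeating this operation contradicts (7).

*Step (iv). Proof of (10).* Put $D=\operatorname{dist}(x_0,\Omega)$ and $q=P_\Omega z_N$. We may assume $D>0$. Setting $r_j=0$ for $j\ge N$ gives a run for $\Omega$ with limit $z_N$. By (7), both $\Theta$ and $z_N$ lie within $KD$ of $P_\Omega x_0$, and hence so does $q$. Therefore (8) gives
$$\sigma(q),\ \sigma(\Theta)\in12K^4D^2\mathcal G.$$
Let $\Delta_j=\sigma_j(q)-\sigma_j(\Theta)=2\langle r_j,\Theta-q\rangle$. Then
$$2\langle z_N-x_n,\Theta-q\rangle=\sum_j(h_{nj}-h_j)\Delta_j+\sum_{j\ge N}h_j\Delta_j,$$
with absolutely convergent series.

Let $n\to\infty$. The left side converges, and the contribution of $\sigma(\Theta)$ to the first sum tends to zero by (9). The contribution of $\sigma(q)$ therefore has a limit. Since $\|r_j\|\le2\|x_j-\Theta\|\to0$, we have $\sigma_j(q)\to0$, so this limit is nonnegative by Step (iii). Hence
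$$\langle z_N-\Theta,\Theta-q\rangle\ge-12K^4D^2\varepsilon_N.$$
Finally, $\langle z_N-q,\Theta-q\rangle\le0$, so
$$\|\Theta-q\|^2\le\langle\Theta-z_N,\Theta-q\rangle\le12K^4D^2\varepsilon_N.\qquad∎$$

For $T\in\mathcal Q$ and $0<s\le1$, write $T_s=(1-s)I+sT$. This mapping belongs to $\mathcal Q$ and has the same fixed points as $T$.

**Corollary 11.** *Let $\Theta_s$ be the limit of a reduced SC scheme applied to $T_s$. For every $N$,*
$$\|\Theta_s-P_\Omega x_0\|\le4K^2\big(\sqrt{\varepsilon_N}+Ns\big)\operatorname{dist}(x_0,\Omega).$$
*Thus $\Theta_s\to P_\Omega x_0$ as $s\to0$. If the limit of the scheme depends only on $x_0$ and $\Omega$, it equals $P_\Omega x_0$.*

*Proof.* By (7), the residuals of $T_s$ satisfy $\|r_j\|\le2sKD$, where $D=\operatorname{dist}(x_0,\Omega)$. Hence $\|z_N-x_0\|\le4K^2NsD$. Apply (10). ∎

**Theorem 12.** *Let $T\in\mathcal Q$, $\operatorname{int}\Omega\ne\emptyset$, and $x_0\notin\Omega$. Apply a reduced SC scheme to $T_s$. For all sufficiently small $s>0$, the series $z=x_0-\sum_jh_jr_j$ converges absolutely, $z\notin\Omega$, and*
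$$\sum_n\operatorname{dist}(x_n,\Omega)=\infty.$$
*In particular, the errors are not $O(n^{-1-\epsilon})$ for any $\epsilon>0$, and the convergence is not linear.*

*Proof.* Let $\Omega$ contain the closed ball with center $p$ and radius $\rho>0$. We use the standard argument for Fejér sequences with an interior point [1]. Testing $\sigma_j\ge0$ at $p+\rho r_j/\|r_j\|$ gives $2\rho\|r_j\|\le\sigma_j(p)$. By (8),
$$\sum_j|h_j|\|r_j\|\le2K\sum_{j<N}\|r_j\|+\frac{3K^2\|x_0-p\|^2}{2\rho}\,\varepsilon_N.\tag{12}$$
Choose $N$ large and then $s$ small, so that the right side is less than $\operatorname{dist}(x_0,\Omega)$. Then $z\notin\Omega$.

If $\sum\|r_j\|<\infty$, dominated convergence in (4) gives $x_n\to z$, which is impossible for an SC scheme. The conclusion follows from $\|r_j\|\le2\operatorname{dist}(x_j,\Omega)$. ∎

*Remark 13.* Halpern's method shows that these conclusions are sharp in the following sense. Computing $z_N$ and then running (2) with $u=z_N$ is an SC scheme with limit $P_\Omega z_N$. For $T=(1-s)I+sP_\Omega$, the iteration of Lemma 5 satisfies
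$$\operatorname{dist}(x_{k+1},\Omega)\le\lambda_k\operatorname{dist}(u,\Omega)+(1-s/2)\operatorname{dist}(x_k,\Omega).$$
It therefore attains any nonsummable rate $\lambda_k\to0$ with $\lambda_{k+1}/\lambda_k\to1$.

We now return to (3). With $\theta_n=(1-\gamma_n)\alpha_n+\gamma_n\beta_n$, it reads
$$\kappa_{n+1}=\kappa_n+\theta_n(\kappa_n-\kappa_{n-1})-\gamma_n(\upsilon_n-T\upsilon_n).\tag{13}$$
The following parameters keep an anchor on the line through two consecutive iterates, although both iterates approach the solution.

> **Algorithm 1: Two inertial terms without a projection step.** Choose $\kappa_0,\kappa_1\in Y$.
>
> **Step (1).** For $k\ge0$, set
> $$\alpha_{2k+1}=-\frac{4(k+2)}{k+5},\qquad\beta_{2k+1}=0,\qquad\gamma_{2k+1}=\frac{k+1}{2k+6},$$
> $$\alpha_{2k+2}=-\frac{k+1}{3k+7},\qquad\beta_{2k+2}=-1,\qquad\gamma_{2k+2}=\frac{k+1}{4k+8}.$$
>
> **Step (2).** For $n\ge1$, compute $\omega_n$, $\upsilon_n$, and $\kappa_{n+1}$ by (3).

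Here $|\alpha_n|\le4$, $|\beta_n|\le1$, and $1/8\le\gamma_n\le1/2$. Since $\upsilon_{2k+2}=\upsilon_{2k+1}$, two steps need only one evaluation of $T$.

**Theorem 14.** *For every $T\in\mathcal Q$, Algorithm 1 converges strongly to $P_\Omega(2\kappa_0-\kappa_1)$. If $\kappa_0=\kappa_1$, the limit is $P_\Omega\kappa_1$. If in addition $T$ is nonexpansive, then*
$$\|\kappa_n-T\kappa_n\|\le\frac{16\operatorname{dist}(\kappa_1,\Omega)}{n+1}.\tag{14}$$

*Proof.* Put $u=2\kappa_0-\kappa_1$, $S=(I+T)/2$, and $x_k=\kappa_{2k+1}$. We claim that
$$\kappa_{2k}-u=\frac{k+1}{k+2}(x_k-u).\tag{15}$$
This holds for $k=0$. Assume it for $k$. We have $\upsilon_{2k+1}=\upsilon_{2k+2}=x_k$ and
$$\theta_{2k+1}=-\frac{2(k+2)}{k+3},\qquad\theta_{2k+2}=-\frac{k+1}{2k+4}.$$
Two applications of (13) give
$$\kappa_{2k+2}-u=\frac{k+1}{k+3}(Sx_k-u),$$
$$x_{k+1}-u=\frac{k+3}{2k+4}(\kappa_{2k+2}-u)+\frac{k+1}{2k+4}(Sx_k-u)=\frac{k+1}{k+2}(Sx_k-u).$$
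Thus (15) holds for $k+1$, and $\{x_k\}$ satisfies (2) with $\lambda_k=1/(k+2)$. Lemma 5(i) and (15) give the convergence.

For (14), put $D=\operatorname{dist}(\kappa_1,\Omega)$. Lemma 5(ii) gives $\|x_k-Tx_k\|\le4D/(k+1)$. Also $\|x_k-u\|\le2D$, so $\|\kappa_{2k}-x_k\|\le2D/(k+2)$. Since $I-T$ is $2$-Lipschitz, $\|\kappa_{2k}-T\kappa_{2k}\|\le8D/(k+1)$. These two residual bounds imply (14). ∎

Both the distinct inertial terms and the value $\beta_n=-1$ are indispensable.

**Theorem 15.** *Let the parameters of (3) be prescribed real sequences, with $\{\beta_n\}$ bounded and $\gamma_n\in(0,1]$. Suppose that either*

*(a) $\beta_n\ne-1$ for all large $n$, or*

*(b) $\alpha_n=\beta_n$ for all large $n$.*

*Then there are $T\in\mathcal Q$ and $\kappa_0=\kappa_1\in Y$ for which $\{\kappa_n\}$ does not converge strongly to a fixed point of $T$.*

*Proof.* Suppose otherwise. Then $\upsilon_n-\kappa_n\to0$ for every $T\in\mathcal Q$, so the list $\kappa_1,\upsilon_1,\kappa_2,\upsilon_2,\dots$ is an SC scheme. Reduce it as in Remark 2, and regard its points as formal expressions in $\kappa_1$ and the residuals.

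Let $y_0,y_1,\dots$ be the formally distinct points among the $\upsilon_n$, in order of first appearance. Write $\upsilon_n=y_{i(n)}$, and let $f_j$ be the residual symbol at $y_j$. Call $\upsilon_n$ *new* if $i(n)$ has not occurred before. The expression $y_j$ contains only symbols $f_l$ with $l<j$.

By Remark 2, $i(n)\to\infty$. By Lemma 9, the coefficient of $f_j$ in $\kappa_n$ has a limit, which we denote by $-c_j$. Apply Theorem 12 to the projection onto a half-space. All points then lie on one normal line, and we obtain a *test run* of real numbers with
$$f_j\ge0,\qquad\sum_j|c_j|f_j<\infty,\qquad z:=\kappa_1-\sum_jc_jf_j\ne\Theta:=\lim\kappa_n.\tag{16}$$

*Step (i). There are pairs $m<n$ with $i(m)=i(n)$ and $m$ arbitrarily large.* Otherwise, for all large $m$, the index $i(m)$ is used only at step $m$, and no index $j\le i(m)$ is used later. Following the coefficient of $f_{i(m)}$ in (13), we see that the series
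$$t_m=1+\theta_{m+1}+\theta_{m+1}\theta_{m+2}+\cdots$$
converges, with $\gamma_mt_m=c_{i(m)}$. In the test run, replace $f_j$ by zero for $j>i(m)$ and pass to the limit in (13). This gives
$$Z_m:=\kappa_1-\sum_{j\le i(m)}c_jf_j=\kappa_m+t_m(\kappa_{m+1}-\kappa_m).$$
By (16), $\sum|Z_m-Z_{m-1}|<\infty$, and both $Z_m-\kappa_m$ and $Z_m-\kappa_{m+1}$ tend to $z-\Theta\ne0$. For large $M$, the identity $t_m-1=\theta_{m+1}t_{m+1}$ gives
$$\prod_{m=M}^n\frac{Z_m-\kappa_{m+1}}{Z_m-\kappa_m}=\prod_{m=M}^n\frac{t_m-1}{t_m}=\frac{\theta_{M+1}\cdots\theta_{n+1}t_{n+1}}{t_M}.$$
The last numerator is a tail of the series $t_M$, so it tends to zero. However, the left side equals
$$\frac{Z_n-\kappa_{n+1}}{Z_M-\kappa_M}\prod_{m=M+1}^n\Big(1+\frac{Z_{m-1}-Z_m}{Z_m-\kappa_m}\Big),$$
which has a nonzero limit. This is a contradiction.

*Step (ii). Case (a) is impossible.* If $\upsilon_n$ is new, then $\upsilon_{n+1}$ contains $f_{i(n)}$ with coefficient $-(1+\beta_{n+1})\gamma_n$. For large $n$ this is nonzero, so $\upsilon_{n+1}$ is also new. Thus all late $\upsilon_n$ are new, contrary to Step (i).

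From now on assume (b). For large $n$,
$$\upsilon_n=(1+\theta_n)\kappa_n-\theta_n\kappa_{n-1},\qquad\kappa_{n+1}=y_{i(n)}-\gamma_nf_{i(n)}.\tag{17}$$
Hence $f_{i(n)}$ is the highest symbol in $\kappa_{n+1}$. Let $\Lambda_j$ be the formal line $y_j+\mathbb Rf_j$. Call $n$ *degenerate* if $\kappa_{n-1}$ and $\kappa_n$ lie on the same $\Lambda_j$.

*Step (iii). Only finitely many $n$ are degenerate.* If $n$ is large and degenerate, then $j\ge i(n-1)$. The set $y_j+\operatorname{span}\{f_l:l\ge j\}$ contains no $y_l$ with $l<j$. By induction, it therefore contains all later iterates. Comparing coefficients, we get
$$y_j=\kappa_1-\sum_{l<j}c_lf_l.$$
In the test run, the two sides tend to $\Theta$ and $z$ as $j\to\infty$. So this identity holds for only finitely many $j$, which proves the claim.

Consequently, for large $n$ we have $\theta_n\ne0$, since otherwise $n+1$ is degenerate. Likewise $i(n-2)\ne i(n-1)$.

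*Step (iv). For large $n$, if $\upsilon_n$ is not new, then $\theta_n=-1$.* Consider the property that $J=\max\{i(n-2),i(n-1)\}$ is the largest index used before step $n$. It holds whenever $\upsilon_{n-1}$ is new.

Suppose that it holds at a large $n$ and that $\upsilon_n$ is not new. Then $\upsilon_n$ does not contain $f_J$, while exactly one of $\kappa_{n-1},\kappa_n$ does. By (17) and $\theta_n\ne0$, that one is $\kappa_n$, and $\theta_n=-1$. In particular $i(n-1)=J$, so the property holds at $n+1$. The claim follows by induction.

*Step (v). Case (b) is impossible.* Fix $n_1$ so that all the preceding statements hold from $n_1-2$ on. Let $i(m)=i(n)$ with $n_1\le m<n$. By Step (iv), $\theta_n=-1$. Hence $\upsilon_m=\upsilon_n=\kappa_{n-1}$ lies on $\Lambda_j$ and has highest symbol $f_j$, where $j=i(n-2)$.

By (17), the highest symbol of $\upsilon_m$ is $f_{i(m-2)}$ or $f_{i(m-1)}$. Thus one of $\kappa_{m-1},\kappa_m$ lies on $\Lambda_j$. Since $m$ is not degenerate, the line through these two points meets $\Lambda_j$ only once, so $\upsilon_m$ equals that iterate. As $\theta_m\ne0$, we conclude that
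$$\theta_m=\theta_n=-1,\qquad i(m-2)=i(n-2).$$

Every such pair therefore descends, in steps of two, to a pair $m'<n'$ with $i(m')=i(n')$ and $m'<n_1$. There are only finitely many of the latter. By Step (i), one of them arises from arbitrarily large $m$. For this pair,
$$\theta_{m'+2k}=\theta_{n'+2k}=-1,\qquad k\ge1.$$
If $\theta_l=-1$ and $l\ge n_1$, then $\upsilon_l=\kappa_{l-1}$ contains $f_{i(l-2)}$, so $i(l)>i(l-2)$. It follows that $n'-m'$ is odd. Hence $\theta_n=-1$ for all large $n$, and
$$\kappa_{n+1}=\kappa_{n-1}-\gamma_nf_{i(n)}.$$
From some fixed index on, every coefficient is therefore nonincreasing along the even iterates. Since $f_j\ge0$ in the test run, monotone convergence gives $\Theta=z$, contrary to (16). ∎

## 4. Application to the Split Convex Feasibility Problem

Let $L:Y\to Y_2$ be a nonzero bounded linear operator into a real Hilbert space, and let $C\subset Y$ and $Q\subset Y_2$ be closed convex sets. The split feasibility problem [23] asks for a point of
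$$\Gamma=\{\kappa\in C:L\kappa\in Q\}.$$
Assume that $\Gamma\ne\emptyset$. For $0<\tau<2/\|L\|^2$, the mapping
$$U_\tau=P_C\big(I-\tau L^*(I-P_Q)L\big)$$
is nonexpansive and $F(U_\tau)=\Gamma$ [1, 24]. Theorem 14 gives the following result at once.

**Theorem 16.** *Algorithm 1, with $T=U_\tau$ and $\kappa_0=\kappa_1$, converges strongly to $P_\Gamma\kappa_1$, and*
$$\|\kappa_n-U_\tau\kappa_n\|\le\frac{16\operatorname{dist}(\kappa_1,\Gamma)}{n+1}.$$

For these parameters and a constant step size, the projection step of the algorithms in [17] can thus be omitted without changing the limit.

**Theorem 17.** *Apply any SC scheme to $U_\tau$, starting from $x_0\in C\setminus\Gamma$. Its limit tends to $P_\Gamma x_0$ as $\tau\to0$. If $\operatorname{int}\Gamma\ne\emptyset$, then $\sum_n\operatorname{dist}(x_n,\Gamma)=\infty$ for all sufficiently small $\tau>0$.*

*Proof.* We may assume that the scheme is reduced. Since $x_0\in C$, we have $\|r_0\|=O(\tau)$. The inequality $\|r_j\|\le\|r_0\|+2\|x_j-x_0\|$ and (4) give $\|r_j\|=O(\tau)$ for each fixed $j$. Hence $z_N\to x_0$ as $\tau\to0$, and (10) gives the first assertion. The second follows from (12), exactly as in Theorem 12. ∎

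## 5. A Supporting Example

*Example 18.* We use the sets of [17, Example 14]. Let $Y=Y_2=L_2([0,2\pi])$, $L=I$, and
$$C=\Big\{x:\int_0^{2\pi}x(t)\,dt\le1\Big\},\qquad Q=\{x:\|x-\sin\|\le4\}.$$
The function $\sin$ is an interior point of $\Gamma$. Put $e=\cos/\sqrt\pi$ and $\kappa_0=\kappa_1=\sin+5e$. Then $\Theta=P_\Gamma\kappa_1=\sin+4e$, and
$$U_\tau(\Theta+be)=\Theta+(1-\tau)be,\qquad b\ge0,\quad0<\tau\le1.$$
With $q=1-\tau/2$, the recursions in the proof of Theorem 14 give the exact errors of Algorithm 1:
$$\|\kappa_{2k+1}-\Theta\|=\frac{1+q+\dots+q^k}{k+1},\qquad\|\kappa_{2k}-\Theta\|=\frac{1+(1+q+\dots+q^k)}{k+2}.$$

Table 1: Exact errors of Algorithm 1 for $\tau=1$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Error | 1 | 5/6 | 3/4 | 11/16 | 7/12 | 23/40 | 15/32 |

*Remark 19.* In this example, $n$ plain iterations of $U_\tau$ leave an error of $(1-\tau)^n$, whereas Algorithm 1 has errors of order $1/n$. By Theorem 17, every SC scheme has nonsummable errors here once $\tau$ is small. The loss of linear convergence is therefore unavoidable for a linear scheme that converges strongly on $\mathcal Q$.

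## 6. Conclusion

A linear scheme that converges strongly on $\mathcal Q$ shares two features of Halpern's method. Its limit is uniformly approximated by the projection of an early anchor, and its errors are nonsummable on some very simple problems. Within (3), with prescribed bounded inertial parameters and positive relaxation, two inertial terms can store such an anchor and one cannot.

The necessary conditions do not cover parameters chosen from the iterates, hybrid projection methods, or schemes that converge only for nonexpansive mappings. We do not know whether (10) has an analogue for the last of these. We also do not know whether $\varepsilon_N\to0$, together with weak convergence on $\mathcal Q$, is sufficient for strong convergence.
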